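# Lower Bounds for Active Learning of Minimal Separating Weighted Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted automaton separates disjoint languages $L_1$ and $L_2$ if it gives weight 1 to the words of $L_1$ and weight 0 to those of $L_2$. Laumen, Snel and Vaandrager learn a minimal separating DFA with a number of validity queries bounded in terms of its size $N$ and the alphabet size $k$, and they propose an extension to weighted automata. We show that over a field of characteristic zero no such bound exists, and we determine what replaces it. Let $k\ge2$ and $N\ge5$. If counterexamples have length at most $m$, then for fixed $k$ and $N$ the optimal number of queries lies between $\Omega((m/\log m)^{(k-1)(N-1)(N-4)})$ and $O(m^{(k-1)N^2+2N})$. Suppose instead that counterexamples may grow linearly with the number of queries posed, at a suitable rate polynomial in $N$ and the hypothesis size. Then for fixed $k$ the optimum for deterministic learners that know $N$ is $2^{2^{(k-1)N^2\pm O(N)}}$. Both lower bounds allow hypotheses of any size. A learner that submits whichever smallest consistent automaton a solver returns always terminates, but in the second setting an unfavourable solver forces an Ackermannian number of queries.

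## 1 Introduction

Let $F$ be a partial function from the words over a $k$-letter alphabet to a field. We call a weighted automaton *valid* for $F$ if it agrees with $F$ wherever $F$ is defined. When $F$ is 1 on a language $L_1$, 0 on a language $L_2$, and undefined elsewhere, a valid automaton *separates* $L_1$ and $L_2$. We study a learner that must find a valid automaton with as few states as possible, and that can ask a teacher two kinds of questions:

- A *membership query* for a word $w$. The reply is $F(w)$ if this value is defined, and $\square$ ("don't care") if it is not.
- A *validity query* for a hypothesis $\mathcal H$. The reply is "yes" if $\mathcal H$ is valid. Otherwise it is a counterexample, that is, a word $w$ on which $\mathcal H$ contradicts $F$, together with $F(w)$.

For DFAs, this variant of Angluin's framework [2] was studied by Grinchtein *et al.* [10], Leucker & Neider [14] and Moeller *et al.* [16]. Laumen, Snel & Vaandrager [13] recently introduced the $L^{\#}_{\square}$ algorithm, in which an SMT solver supplies a smallest DFA consistent with the observations. It needs at most $2^{(k-1+o(1))N\log N}$ validity queries, where $N$ is the size of a minimal separating DFA. This bound does not depend on the counterexamples. The authors suggest extending the algorithm to weighted automata, among other models, since SMT solvers support arithmetic.

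For total $F$, weighted automata over a field are easy to learn. The algorithms of Bergadano & Varricchio [6] and Beimel *et al.* [5] use $O(N)$ equivalence queries and polynomially many membership queries. Bisht *et al.* [8] and Marušić & Worrell [15] proved polynomial lower bounds in that setting. Ferreira *et al.* [9] recently gave an SMT-based algorithm for total $F$ over a semiring, with a sufficient condition for termination that covers finite semirings. We know of no earlier bounds for weighted automata with don't-care answers.

This article determines how much of the guarantee of [13] survives the extension. Throughout, $k\ge2$ and
$$d=(k-1)N^2+2N,\qquad D=(k-1)(N-1)(N-4).$$
Our upper bounds hold over every field and count only queries. Our lower bounds assume characteristic zero and $N\ge5$, and they already hold for the separation of two regular languages.

1. Termination survives. If counterexamples have length at most $m$, then for fixed $k$ and $N$ the solver-based approach needs $O(m^d)$ validity queries (Theorem 1).
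2. Independence of the counterexamples does not survive. Every learner, even a randomised one with arbitrarily large hypotheses, needs $\Omega((m/\log m)^D)$ queries (Theorem 2). The exponents $d$ and $D$ have the same leading term.
3. Suppose the $t$-th query, for an $n$-state hypothesis, may receive a counterexample of length up to $(120kN^3+n)t$. For fixed $k$, the best deterministic learner that knows $N$ then needs $2^{2^{(k-1)N^2\pm O(N)}}$ queries (Theorems 3 and 4).
4. In that setting it matters which model the solver returns. A good choice gives a doubly exponential bound. A bad choice gives a number of queries that no primitive recursive function of $N$ bounds (Theorems 3 and 5).

All three lower bounds use a family of $N$-state automata with $D$ free weights. A few observations with values 0 and 1 force every small hypothesis into this family. Within it, short words compute products of linear tests on the free weights.

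Several ingredients are classical. Our use of Hilbert's basis theorem follows the proof of Ehrenfeucht's conjecture [1]. Arguments in which each query eliminates very few candidates go back to Angluin [3,4]. Marušić & Worrell [15] also use a shift letter to address single weights. Moreno Socías [17] showed that chains of polynomial ideals with linearly growing degrees can have Ackermannian length, and our teacher in Section 5 plays a simple relative of the hydra game [12].

Section 2 fixes notation and Section 3 analyses solver-based learning. Section 4 constructs the family and treats counterexamples of bounded length. Section 5 treats growing counterexamples, and Section 6 lists remaining questions.

## 2 Preliminaries

We fix a field $K$ and an alphabet $\Sigma$ with $k\ge2$ letters, two of which are $a$ and $b$. Logarithms are binary, $[B]=\{1,\dots,B\}$, and $e_p$ is the $p$-th unit row vector.

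**Definition 1 (Weighted automaton).** An *automaton* $\mathcal A$ with $n\ge0$ states consists of a row vector $\alpha\in K^{1\times n}$, matrices $M_\sigma\in K^{n\times n}$ for $\sigma\in\Sigma$, and a column vector $\beta\in K^{n\times1}$. For $w=\sigma_1\cdots\sigma_\ell$ we put $M_w=M_{\sigma_1}\cdots M_{\sigma_\ell}$ and $\mathcal A(w)=\alpha M_w\beta$. Automata that compute the same function are *equivalent*.

**Definition 2 (Specification).** A *specification* is a partial function $F\colon\Sigma^*\rightharpoonup K$. Its *rank* is the least number of states of an automaton valid for $F$. Valid automata of that size are *minimal*.

A learner *succeeds* if it stops and its last query is a validity query for a minimal valid automaton. Requiring the learner to submit its output in this way costs at most one query. We place no limits on computation.

**Example 1.** Let $K$ have characteristic zero. Already for rank at most 2, no deterministic learner has a bounded number of queries.

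Let $\mathcal B_x$ start in the vector $(1,0)$. The letter $a$ sends $(1,y)$ to $(1,y+1)$, the letter $b$ sends it to $(1,xy)$, and the output is $y$. Then $\mathcal B_x(a^{n_r}b\cdots ba^{n_0})=\sum_i n_ix^i$, so every polynomial with nonnegative integer coefficients is represented by a word.

The teacher keeps a set $C$ of candidates for $x$, initially $2^q$ negative integers. It answers $\square$ on all words other than its earlier counterexamples. Given a hypothesis, it takes an integer polynomial $g(Y)$ of degree below $|C|$ that is 0 on one half of $C$ and a constant $\kappa\ne0$ on the other half. For all large $i$, the polynomial $g+i\prod_{x\in C}(Y-x)$ has positive coefficients. One of these polynomials is represented by a word that has not been queried. On that word the hypothesis differs from 0 or from $\kappa$. The teacher announces such a value and keeps the corresponding half of $C$. In this way it rejects $q$ hypotheses, and $q$ is arbitrary.

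We need a standard normal form [7]. Let $P$ be a prefix-closed set of $n$ words. An automaton is in *$P$-form* if its states are the elements of $P$, $\alpha=e_\epsilon$, and $e_uM_\sigma=e_{u\sigma}$ whenever $u\sigma\in P$. For $P=\emptyset$ we mean the automaton without states. The remaining matrix entries and the entries of $\beta$ are its *parameters*. There are $d_n=(k-1)n^2+2n$ parameters, and $\mathcal A(w)$ is a polynomial of degree at most $|w|+1$ in them.

A prefix-closed set can be built from $\{\epsilon\}$ by adding one word at a time. Hence, for $N\ge1$, the number of sets $P$ with $|P|\le N$ is at most $1+N(kN)^{N-1}$, which is at most
$$\Pi=(kN)^N.$$

**Lemma 1.** *Every automaton with $n$ states is equivalent to one in $P$-form, for some $P$ with $|P|\le n$.*

*Proof.* Take a maximal prefix-closed set $P$ for which the vectors $\alpha M_u$, $u\in P$, are linearly independent. By maximality, their span contains $\alpha$ and is invariant under every $M_\sigma$. Restrict the automaton to this span and use these vectors as its basis. ∎

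The next lemma finds short counterexamples that avoid a given set of words.

**Lemma 2.** *Let $\mathcal H$ have $n$ states, let $\omega$ be a word, and let $X$ be a set of fewer than $t$ words. If some $v$ satisfies $\mathcal H(\omega v)\neq0$ and $\omega v\notin X$, then some such $v$ has length less than $tn$.*

*Proof.* The spaces $\operatorname{span}\{M_u\beta:|u|\le i\}$ grow strictly until they stabilise. So the vectors $M_u\beta$ with $|u|<n$ span all the vectors $M_u\beta$. Consequently, if $\mathcal H(\omega v)=0$ whenever $\ell\le|v|<\ell+n$, then $\mathcal H(\omega v)=0$ whenever $|v|\ge\ell$.

Among the $t$ windows $\{v: in\le|v|<(i+1)n\}$, $0\le i<t$, there is one that contains no $v$ with $\omega v\in X$. If $\mathcal H(\omega v)\ne0$ for some $v$ in this window, we are done. Otherwise the word $v$ of the assumption has length less than $in$. ∎

## 3 Solver-Based Learning

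### 3.1 Algorithm

Laumen *et al.* do not define a weighted version of $L^{\#}_{\square}$. We keep only its validity rule and leave the choice of membership queries open.

The *observations* are the pairs $(w,F(w))$ revealed so far. A *solver* returns an automaton of least size that is consistent with the observations. A learner is *solver-based* if it repeats the following steps:

1. Pose any finite number of membership queries, possibly none.
2. Call the solver and pose a validity query for the automaton that it returns. Stop if the reply is "yes".

### 3.2 Correctness and Query Complexity

For DFAs, termination follows because there are finitely many automata of each size. Over an infinite field we need another argument.

**Theorem 1.** *Over any field, a solver-based learner succeeds on every specification of finite rank $N\ge1$. If all counterexamples have length at most $m$, it poses at most $1+\Pi\binom{m+1+d}{d}$ validity queries.*

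*Proof.* A minimal valid automaton is always consistent with the observations. So every hypothesis has at most $N$ states, and an accepted hypothesis is minimal.

By Lemma 1, each rejected hypothesis has a $P$-form for one of at most $\Pi$ sets $P$. Fix $P$. Let $y_1,y_2,\dots$ be the parameter vectors of the rejected hypotheses with this form, and let $w_1,w_2,\dots$ be their counterexamples. Let $f_j$ be the polynomial $\mathcal A(w_j)-F(w_j)$ in the parameters of $\mathcal A$. Then
$$f_i(y_j)=0\ \text{ for } i<j,\qquad f_j(y_j)\ne0 .$$
Thus $f_j$ is not in the ideal generated by $f_1,\dots,f_{j-1}$. By Hilbert's basis theorem the sequence is finite.

The $f_j$ are also linearly independent. If all $|w_j|\le m$, they have degree at most $m+1$ in at most $d$ variables. So there are at most $\binom{m+1+d}{d}$ of them. ∎

## 4 Counterexamples of Bounded Length

In this section $K$ has characteristic zero and $N\ge5$.

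### 4.1 Template Automata

**Definition 3 (Template automaton).** A *template automaton* has states $1,\dots,N$, with $\alpha=e_1$ and $\beta=e_N^{\mathsf T}$. The letter $a$ is a shift: $e_pM_a=e_{p+1}$ for $p<N$, and $e_NM_a=0$. Every letter $\sigma\ne a$ has a matrix of the shape
$$M_\sigma=\begin{pmatrix}
0&*&*&*&\cdots&*\\
\vdots&\vdots&\vdots&\vdots&&\vdots\\
0&*&*&*&\cdots&*\\
0&1&1&1&\cdots&1\\
0&0&1&0&\cdots&0\\
0&1&0&0&\cdots&0\\
1&1&0&0&\cdots&0
\end{pmatrix}.$$
The starred entries $M_\sigma[p,q]$, with $p\le N-4$ and $q\ge2$, are arbitrary. We call these $D$ positions $(\sigma,p,q)$ *free*.

A template automaton gives weight 1 to $a^{N-1}$ and weight 0 to all other powers of $a$. It gives weight $M_\sigma[p,q]$ to $a^{p-1}\sigma a^{N-q}$. So all template automata agree on the following words, with values in $\{0,1\}$:

- $a^i$, for $0\le i<2N$;
- $a^{p-1}\sigma a^{N-q}$, for every position $(\sigma,p,q)$ that is not free.

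Let $F_0$ be the specification that assigns these common values to these words.

**Lemma 3.** *If $\mathcal H$ has $n\le N$ states and is valid for $F_0$, then $n=N$ and $\mathcal H$ is equivalent to a template automaton.*

*Proof.* Let $\alpha,M_\sigma,\beta$ be the components of $\mathcal H$. Let $U$ be the $N\times n$ matrix whose $p$-th row is $\alpha M_a^{p-1}$. Let $V$ be the $n\times N$ matrix whose $q$-th column is $M_a^{N-q}\beta$. Then $(UV)[p,q]=\mathcal H(a^{N-1+p-q})$, so $UV$ is the identity. Hence $n=N$ and $V=U^{-1}$.

Consider the equivalent automaton with components $\alpha V$, $UM_\sigma V$ and $U\beta$. We have $\alpha V=e_1$, $U\beta=e_N^{\mathsf T}$, and $(UM_\sigma V)[p,q]=\mathcal H(a^{p-1}\sigma a^{N-q})$. By validity for $F_0$, this is a template automaton. ∎

### 4.2 Test Words

Number the free positions as $(\sigma_j,p_j,q_j)$, $j\in[D]$, with $p_1\ge p_2\ge\cdots$. For a template automaton, write
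$$x_j=M_{\sigma_j}[p_j,q_j],\qquad x'_j=M_{\sigma_j}[p_j+1,q_j].$$
By the choice of numbering, $x'_j$ is either the constant 1 or some $x_l$ with $l<j$.

We will compare the ratio $x_j/x'_j$ with constants taken from Kepler's classical tree of fractions. Define pairs of positive integers by
$$(u_1,v_1)=(1,2),\qquad (u_{2c},v_{2c})=(v_c,\,u_c+v_c),\qquad (u_{2c+1},v_{2c+1})=(u_c,\,u_c+v_c).$$
The ratios $\rho_c=u_c/v_c\in(0,1)$ are pairwise distinct. Indeed, $\rho_1=\frac12$, $\rho_{2c}=1/(1+\rho_c)>\frac12$ and $\rho_{2c+1}=\rho_c/(1+\rho_c)<\frac12$. So a ratio other than $\frac12$ determines the last bit of its index and the ratio of its parent.

**Lemma 4.** *For all $j\in[D]$ and $c\ge1$ there is a* test word *$\tau(j,c)$ of length at most $2N\log(4c)$ such that, in every template automaton,*
$$e_NM_{\tau(j,c)}=(u_cx_j+v_cx'_j)\,e_N .$$

*Proof.* We omit trailing zeros of vectors. From the last three rows of $M_b$ we read off the following actions:

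- The letter $b$ sends $e_N$ to $(1,1)$.
- The word $g_0=a^{N-2}b$ sends $(u,v)$ to $(v,u+v)$.
- The word $a^{N-3}b$ sends $(y_1,y_2,y_3)$ to $(y_3,y_2+y_3,y_1)$. Hence $g_1=(a^{N-3}b)^2$ sends $(u,v)$, via $(0,v,u)$, to $(u,u+v)$.

Put $h_1=bg_0$, $h_{2c}=h_cg_0$ and $h_{2c+1}=h_cg_1$. Then $h_c$ sends $e_N$ to $(u_c,v_c)$, and $|h_c|\le N+2N\log c$.

The first column of $M_b$ is $e_N^{\mathsf T}$. Therefore the word
$$\pi=ba^{N-1}$$
sends every vector $y$ to $y_Ne_N$, and $a^{N-q}\pi$ sends $y$ to $y_qe_N$.

For $(\sigma,p,q)=(\sigma_j,p_j,q_j)$, define
$$\tau(j,c)=h_c\;a^{p-1}\;\sigma\;a^{N-q}\;\pi .$$
The prefix $h_ca^{p-1}$ sends $e_N$ to $u_ce_p+v_ce_{p+1}$. After $\sigma$, coordinate $q$ equals $u_cx_j+v_cx'_j$, and the suffix extracts this coordinate. The total length is at most $4N+2N\log c$. ∎

We say that a template automaton *passes* test $(j,c)$ if $u_cx_j+v_cx'_j=0$. A *stem* is a word that consists of $a^{N-1}$ followed by test words. By Lemma 4, a template automaton $\mathcal A$ reaches the vector $\mathcal A(\omega)e_N$ on a stem $\omega$, and:

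- **(S1)** $\mathcal A(\omega)=0$ iff $\mathcal A$ passes one of the tests in $\omega$. In that case $\mathcal A(\omega v)=0$ for all words $v$.
- **(S2)** $\mathcal A(\omega\pi^i)=\mathcal A(\omega)$ for all $i\ge0$.

A *node* is a sequence $z=z_1\cdots z_i$ of positive integers with $0\le i\le D$. A template automaton *matches* $z$ if it passes the tests $(j,z_j)$ for all $j\le i$.

**Lemma 5.** *If $\mathcal A$ matches $z$ and $j\le\min(|z|+1,D)$, then $\mathcal A$ passes $(j,c)$ for at most one $c$. Each node $z$ of length $D$ is matched by exactly one template automaton $\mathcal A_z$, and its weights are rational.*

*Proof.* Matching means that $x_j=-x'_j/\rho_{z_j}$ for all $j\le|z|$. By induction on $j$, these equations determine $x_1,\dots,x_{|z|}$ as nonzero rationals. Hence $x'_j\ne0$ for $j\le\min(|z|+1,D)$. For such $j$, passing $(j,c)$ determines $\rho_c$, and therefore $c$. ∎

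**Example 2.** Let $N=5$ and $x_1=M_b[1,2]$, so that $x'_1=1$. Then $\tau(1,1)=ba^3b\cdot b\cdot a^3ba^4$. Its three parts send $e_5$ to $(1,2,0,0,0)$, then to a vector with second coordinate $x_1+2$, and finally to $(x_1+2)e_5$. The stem $a^4\tau(1,1)\tau(1,2)\tau(1,3)$ has weight $(x_1+2)(2x_1+3)(x_1+3)$.

### 4.3 The Lower Bound

**Theorem 2.** *Let $K$ have characteristic zero, let $N\ge5$, and let $m\ge 2$ be such that $B=\lfloor m/(3DN\log m)\rfloor\ge2$. There is a family of pairs $(L_1,L_2)$ of finite languages, each of rank $N$ and with words of length at most $m$, with the following property. If a randomised learner succeeds on every pair within $Q$ queries with probability at least $\frac12$, then*
$$Q\ge\tfrac12B^{D}.$$
*This holds for hypotheses of any size, even if the learner knows $N$ and $L_1$ and always receives a shortest counterexample.*

*Proof.* We use the following stems, with tests in lexicographic order:

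- For $j\in[D]$, the stem $r_j$ has the tests $(j,c)$ for all $c\in[B]$.
- For $z\in[B]^D$, the stem $w_z$ has the tests $(j,c)$ for all $j\in[D]$ and $c\in[B]\setminus\{z_j\}$.

These stems and the words of $F_0$ have length at most $N+2DNB\log(4B)\le m$. By Lemma 5 and (S1), for all $y,z\in[B]^D$,
$$\mathcal A_z(r_j)=0,\qquad \mathcal A_z(w_y)\ne0\iff y=z. \tag{1}$$
In particular, the words $w_z$ differ from each other, from the $r_j$, and from the words of $F_0$.

Let $G$ extend $F_0$ with the value 0 on all $r_j$ and all $w_y$. Let $F_z$ be $G$ with the single word $w_z$ made undefined. Each $F_z$ describes a pair of finite languages, and $L_1$ does not depend on $z$.

By (1), $\mathcal A_z$ is valid for $F_z$. Conversely, let $\mathcal H$ be valid for $F_z$ and have at most $N$ states. By Lemma 3, it has $N$ states and is equivalent to a template automaton. This automaton vanishes on every $r_j$, so it is $\mathcal A_y$ for some $y\in[B]^D$. Since $\mathcal A_y(w_y)\ne0$, validity forces $y=z$. Thus $F_z$ has rank $N$, and no automaton is minimal and valid for two different $F_z$.

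Let the teacher always return the first counterexample in length-lexicographic order. Then each query has the same reply under $G$ and under $F_z$, for all $z$ with at most one exception:

- A membership query for $w$ has a different reply only if $w=w_z$.
- A hypothesis that is valid for $G$ is valid for every $F_z$.
- If $w$ is the first counterexample under $G$, it is also the first under $F_z$, unless $w=w_z$.

Fix the learner's random choices and simulate it with the replies of $G$ to its first $Q-1$ queries. For all but $Q-1$ values of $z$, the learner's first $Q$ queries on $F_z$ are those of this simulation. It succeeds within $Q$ queries for at most one of these values. So it succeeds within $Q$ queries for at most $Q$ values of $z$ in total. Averaging over the random choices gives $Q/B^D\ge\frac12$. ∎

*Remark.* These languages have small DFAs. The words $w_z$ form a product $a^{N-1}W_1\cdots W_D$, in which $W_j$ has $B$ words, one for each omitted test. Each $W_j$ is prefix-free, because in $\mathcal A_z$ the word that omits $(j,z_j)$ is the only one that does not send $e_N$ to zero. Chaining the prefix trees of the $W_j$ gives a DFA with $O(Bm)$ states. Adding or removing words costs a number of states linear in their total length. So $L_1$ and $L_2$ have DFAs with $O(m^2)$ states. For fixed $k$ and $m=N^4$, all these sizes are polynomial in $N$, while $Q\ge2^{\Omega(N^2\log N)}$.

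## 5 Growing Counterexamples

A teacher that is implemented by testing may have no fixed length bound and may instead deepen its tests as learning proceeds. We model this as follows.

**Definition 4 (Gradual run).** Let $\lambda\ge1$. A run is *$\lambda$-gradual* if, whenever its $t$-th query is a rejected hypothesis with $n$ states, the counterexample has length at most $(\lambda+n)t$. Here $t$ counts queries of both kinds.

### 5.1 Choosing Hypotheses by Dimension

We use two facts about an irreducible affine variety $V$ over the algebraic closure $\overline K$, and a polynomial $f$ of degree at most $\delta$ that does not vanish on all of $V$:

- Every irreducible component of $V\cap\{f=0\}$ has dimension $\dim V-1$ (Krull's principal ideal theorem).
- The degrees of these components sum to at most $\delta\deg V$ (Bézout's inequality [11]).

Degrees of irreducible varieties are positive integers, and an affine space has degree 1.

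**Theorem 3.** *Let $K$ be any field and put $\mu=\lambda+N+2$. For specifications of rank $N\ge1$ there are:*

1. *a deterministic learner that knows $N$ and succeeds within $(\mu\Pi)^{2^{d}}$ queries in every $\lambda$-gradual run;*
2. *a solver-based learner, with a suitable solver, that does not know $N$ and succeeds within $(\mu\Pi)^{2^{(N+1)(d+1)}}$ queries in every $\lambda$-gradual run.*

*Proof.* For $n\le N$ we define a procedure Search$(n)$. It keeps a list of irreducible varieties. Initially the list contains the parameter space $\overline K^{d_n}$ of each set $P$ with $|P|=n$. A variety is *useful* if it has a point with coordinates in $K$ whose automaton is consistent with the observations.

While a useful variety exists, the procedure picks a useful $V$ of largest dimension and submits the automaton of such a point. It stops if the reply is "yes". A counterexample $w$ yields the polynomial $f=\mathcal A(w)-F(w)$, which is nonzero at the chosen point. The procedure then replaces $V$ by the components of $V\cap\{f=0\}$. Thus the list always covers all consistent automata in $P$-form with $|P|=n$.

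A useless variety stays useless, so the dimension of the chosen variety never increases. Let *phase $j$* consist of the queries that use a variety of codimension $j$. Let $\Delta_j$ be the total degree of the varieties of codimension $j$ that ever enter the list, so that $\Delta_0\le\Pi$. Suppose that $t_0$ queries precede the call, and put
$$S_j=t_0+\Pi+\Delta_1+\dots+\Delta_j .$$
Phase $j$ has at most $\Delta_j$ queries, so it ends by query number $S_j$. Its polynomials therefore have degree at most $(\lambda+N)S_j+1$. Bézout's inequality gives
$$S_{j+1}\le S_j+S_j\big((\lambda+N)S_j+1\big)\le\mu S_j^2 .$$
Hence $\mu S_j\le(\mu S_0)^{2^j}$. If $t_1$ queries have been posed when the call ends, then
$$\mu t_1\le\big(\mu(t_0+\Pi)\big)^{2^d}. \tag{2}$$

The first learner calls Search$(N)$ with $t_0=0$. By Lemma 1, a minimal valid automaton has a $P$-form with $|P|=N$. So a useful variety always exists, and the call ends with "yes".

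The second learner calls Search$(0)$, Search$(1)$, and so on. By Lemma 1 and induction, if Search$(n)$ ends without "yes", then no automaton with at most $n$ states is consistent with the observations. So this learner is solver-based and makes $N+1$ calls. By (2), each call raises the quantity $\mu(t+\Pi)$, where $t$ counts the queries so far, to at most its $2^{d+1}$-th power. ∎

### 5.2 An Adversarial Teacher

From here on, $K$ again has characteristic zero and $N\ge5$. Our teacher keeps a set of nodes that are still possible. When a hypothesis threatens a node, the teacher replaces that node by children. The later this happens, the more children it can afford. Put
$$\gamma(s)=\lceil 8s/\log(4s)\rceil .$$
This function is nondecreasing for $s\ge1$, and $\gamma(1)=4$.

The teacher maintains the following data:

1. A set of *live* nodes $z$, each with a stem $\omega_z$ called its *guard*. Initially only the empty node is live, with guard $a^{N-1}$.
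2. A set $\Omega$ of *closed* stems, initially empty.
3. The set $X$ of words to which it has replied $\square$.
4. A counter $s$, initially 1.

The *current specification* extends $F_0$ with the value 0 on $\Omega\Sigma^*\setminus X$. There is no clash: every closed stem will contain a test word, whereas a word of $F_0$ has at most one letter other than $a$.

Let $z$ be live and $i\in\{0,1\}$. Put $C_i=\{c\in[2\gamma(s)]:c\equiv i \bmod 2\}$ if $|z|<D$, and $C_i=\emptyset$ if $|z|=D$. For a set $C$, let $\tau_z(C)$ be the concatenation of the words $\tau(|z|+1,c)$, $c\in C$, in increasing order of $c$. The stems $\omega_z\tau_z(C_0)$ and $\omega_z\tau_z(C_1)$ of the live nodes $z$ are called *open*.

Membership queries are answered according to the current specification. For a validity query $\mathcal H$, the teacher uses the first rule that applies.

*Rejection rule:* If $\mathcal H$ is not valid for the current specification, return a shortest counterexample.

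*Attack rule:* Suppose that the game is not over, and that $\mathcal H(w)\ne0$ for some $w\notin X$ that extends an open stem. Take a shortest such $w$, and an open stem $\omega_z\tau_z(C_i)$ that it extends. We say that $z$ is *attacked*.

- If $z$ is the only live node and $|z|=D$, reply "yes". The game is now *over*.
- Otherwise return $w$ with value 0 and add $\omega_z\tau_z(C_i)$ to $\Omega$. Replace $z$ by its children $zc$, $c\in C_i$, with guards
$$\omega_{zc}=\omega_z\;\tau_z(C_{1-i})\;\tau_z(C_i\setminus\{c\}).$$
Then increment $s$.

*Acceptance rule:* Reply "yes".

There is always a live node. The nodes created form a finitely branching tree of depth at most $D$, and each is attacked at most once. So the current specification changes only finitely often. Let $F$ be its final value.

**Lemma 6.** *At all times, every template automaton $\mathcal A$ satisfies the following.*

1. *$\mathcal A$ vanishes on $\Omega$ iff it matches a live node.*
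2. *If $\mathcal A$ matches the live node $y$, and $z$ is live, then $\mathcal A(\omega_z)\ne0$ iff $z=y$.*

*Proof.* Both claims hold initially. Consider an attack that replaces $z$. An automaton that matched no live node before the attack matches none afterwards, and it is still nonzero on some stem of $\Omega$. So assume that $\mathcal A$ matched a live node $y$. This node is unique by claim 2.

If $y\ne z$, then $\mathcal A(\omega_z)=0$. By (S1), $\mathcal A$ vanishes on the new closed stem and on all new guards. The node $y$ stays live, so both claims persist.

If $y=z$, then $\mathcal A(\omega_z)\ne0$. So $\mathcal A$ vanishes on the new closed stem iff it passes $(|z|+1,c)$ for some $c\in C_i$, that is, iff it matches a child $zc$. In that case it passes no other test $(|z|+1,c')$, by Lemma 5. Hence it is nonzero on $\omega_{zc}$ and zero on the guards of the other children. ∎

**Lemma 7.** *The specification $F$ describes a pair of regular languages and has rank $N$. All replies are correct for $F$, and the run is $120kN^3$-gradual. A hypothesis with at most $N$ states is accepted only when the game is over.*

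*Proof.* We check the four assertions in turn.

*Rank.* The language $L_1$ is finite, and $L_2$ differs from $\Omega\Sigma^*$ in finitely many words. Let $y$ be a node of length $D$ that extends a live node. By Lemma 6 and (S1), $\mathcal A_y$ is valid for the current specification. This applies to $F$ in particular, and Lemma 3 shows that the rank is exactly $N$.

*Correctness.* The specification only grows, and the words of $X$ never enter it. So all membership replies and counterexamples remain correct. Once the game is over, the specification does not change.

It remains to consider a "yes" that is given earlier. Every stem that is open later extends a stem that is open at the time of this reply. Indeed, incrementing $s$ only appends tests to open stems, and the guard of each child of $z$ extends the open stem $\omega_z\tau_z(C_{1-i})$. So each word that enters the specification later extends a currently open stem and lies outside the current $X$. The attack rule did not apply, so the accepted hypothesis vanishes on all these words.

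*Lengths.* At the $t$-th query we have $s\le t$ and $|X|<t$. For each $j\in[D]$, an open or closed stem contains at most $2\gamma(t)$ tests $(j,c)$, all with $c\le2\gamma(t)$. Since $t/\log(4t)\ge\frac12$, we have $\gamma(t)\le10t/\log(4t)\le5t$. This gives $\log(8\gamma(t))\le3\log(4t)$. By Lemma 4, the length of the stem is at most
$$N+4DN\gamma(t)\log(8\gamma(t))\le N+120DNt\le120kN^3t .$$
The words of $F_0$ are shorter than $2N$. By Lemma 2, every counterexample to an $n$-state hypothesis thus has length at most $120kN^3t+nt$.

*Small hypotheses.* Suppose that the game is not over, and that $\mathcal H$ has at most $N$ states and is valid for the current specification. By Lemma 3 we may take it to be a template automaton. Since $X$ is finite, (S2) shows that $\mathcal H$ vanishes on $\Omega$. By Lemma 6 it matches a live node $z$, and $\mathcal H(\omega_z)\ne0$. By Lemma 5 it is nonzero on at least one of the two open stems of $z$. By (S2) it is also nonzero on an extension of that stem outside $X$. So the attack rule applies, and it either rejects $\mathcal H$ or ends the game. ∎

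### 5.3 The Lower Bounds

By Lemma 7, a learner can succeed against this teacher only by finishing the game. By then every node that was created has been attacked, each in a separate validity query.

**Theorem 4.** *Let $K$ have characteristic zero, $N\ge5$ and $\lambda\ge120kN^3$. Suppose that a deterministic learner succeeds in all $\lambda$-gradual runs for pairs of regular languages of rank $N$. Then in one of these runs it poses at least $2^{2^{D-1}}$ validity queries. This holds for hypotheses of any size and any number of membership queries.*

*Proof.* Run the learner against the teacher of Section 5.2, and let $n_j$ be the number of nodes of length $j$ that are created. Then $n_1=\gamma(1)=4$. For $j<D$, the nodes of length $j$ are attacked at distinct values of $s$. Hence
$$n_{j+1}\ge\sum_{s=1}^{n_j}\gamma(s)\ge\frac{4n_j^2}{\log(4n_j)} .$$
With $\ell_j=\log(4n_j)$, this reads $\ell_{j+1}\ge2\ell_j-\log\ell_j$.

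We claim that $\ell_j\ge2^{j-1}+j+2$ for $1\le j\le D$. For $j=1$ both sides equal 4. The map $x\mapsto2x-\log x$ is increasing for $x\ge1$, and $2^{j-1}+j+2\le2^{j+1}$. So the claim for $j$ gives
$$\ell_{j+1}\ge(2^j+2j+4)-(j+1)=2^j+(j+1)+2 .$$
In particular, $n_D\ge2^{2^{D-1}}$. ∎

Together with Theorem 3(1), this determines the leading term of the top exponent.

**Corollary 1.** *Fix $k\ge2$ and a field of characteristic zero, and let $\lambda\ge120kN^3$ be polynomial in $N$. For deterministic learners that know the rank $N$, the optimal worst-case number of queries in $\lambda$-gradual runs is $2^{2^{(k-1)N^2\pm O(N)}}$.*

The game lasts much longer if deep nodes are attacked first. Define the fast-growing functions by $\Phi_0(x)=x+1$ and $\Phi_{i+1}(x)=\Phi_i^{\,x+1}(x)$, where the superscript denotes iteration. We have $\Phi_{i+1}(1)\ge\Phi_i(i)$. The map $i\mapsto\Phi_i(i)$ is a version of Ackermann's function and eventually exceeds every primitive recursive function.

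**Theorem 5.** *Let $K$ have characteristic zero, $N\ge5$ and $\lambda\ge120kN^3$. Consider a solver-based learner with any strategy for its membership queries. For some choice of the models returned by the solver, it has a $\lambda$-gradual run, for a pair of regular languages of rank $N$, with at least $\Phi_{D-1}(1)$ validity queries.*

*Proof.* We use the same teacher. While an automaton with fewer than $N$ states is consistent with the observations, the solver returns any smallest one. By Lemma 3, the rejection rule applies to it.

Otherwise the solver picks a longest live node $z$ and returns $\mathcal A_y$, for some extension $y$ of $z$ of length $D$. This automaton is valid for the current specification, so it is a legal answer of the solver. By Lemma 6 and (S1), it vanishes on all extensions of the other guards. So the node attacked is $z$. Thus the tree is traversed depth first.

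Suppose that a node of length $D-i$ is the subject of attack number $s$. Let $E_i(s)-1$ be the number of the last attack within its subtree. Then
$$E_0(s)=s+1,\qquad E_{i+1}(s)=E_i^{\,\gamma(s)}(s+1),$$
and $E_i(s)>s$. Since $\log(4s)\le4\sqrt s$, we have $\gamma(s)\ge2\sqrt s$.

We show by induction on $i$ that $E_{i+1}(s)\ge\Phi_i(x)^2$ for all integers $x\ge1$ and $s\ge x^2$.

- For $i=0$, we have $E_1(s)=s+1+\gamma(s)\ge(x+1)^2$.
- For the step, $E_{i+2}(s)$ results from $\gamma(s)\ge x+1$ applications of $E_{i+1}$ to a number that is at least $x^2$. By the induction hypothesis, the first $x+1$ applications already give at least $(\Phi_i^{\,x+1}(x))^2=\Phi_{i+1}(x)^2$.

The number of attacks is therefore $E_D(1)-1\ge\Phi_{D-1}(1)^2-1\ge\Phi_{D-1}(1)$. ∎

For two letters and six states we have $D=10$. Already $\Phi_4(1)=\Phi_3(2047)$ exceeds a tower of two thousand 2s.

## 6 Discussion

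The validity rule of $L^{\#}_{\square}$ remains correct and terminating for weighted automata over any field, given a solver for that field. In characteristic zero and with bounded counterexamples, no other learner improves the leading term $(k-1)N^2$ of its exponent. In particular, no weighted version of the promotion, extension or identification rules can do so. With growing counterexamples there is room for a large improvement, which is obtained by having the solver prefer solution components of large dimension.

The lower bounds also have consequences without don't-care answers. Our teachers accept a hypothesis with at most $N$ states only if it is equivalent to the hidden automaton $\mathcal A_z$, and all their counterexamples are correct for $\mathcal A_z$. So the query bounds of Theorems 2, 4 and 5 also apply to learning a total function from equivalence queries alone, with hypotheses of at most $N$ states and counterexamples that need not be shortest. Apart from one query for the empty word, whose value is fixed by $F_0$, this is how the algorithm of Ferreira *et al.* [9] uses its teacher.

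Several questions remain. The exponents $D$ and $d$ differ by $O(kN)$, and we do not know the exact exponent. Theorem 4 covers only deterministic learners. For solver-based learners that do not know $N$, the top exponent in Theorem 3 is $O(kN^3)$, against a lower bound of $\Omega(kN^2)$. Finally, our constructions rely on cancellation between positive and negative weights, so they leave open the corresponding questions for probabilistic and tropical automata.
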